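# The resolution limit of dynamic networks under frequent structural breaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a high-dimensional network can be recovered when its covariance matrix may jump every $m$ observations, at unknown times, and drifts slowly in between. The $n$ observations are independent with bounded kurtosis. Their $p\times p$ covariance matrices have spectrum in $[a,b]$, and the union of the graphs has degree at most $d$. Put $q=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. For fixed $m$, vanishing drift, $d\to\infty$ and $n\gg d^m\log p$, the minimax entrywise risk for the time-averaged precision matrix converges to
$$\rho_m=\frac{b-a}{2ab}\,q^m,$$
however fast $n$ grows. Support recovery has a sharp threshold at $u_m=2\rho_m/(1+q^{2m})$. At any fixed level above $u_m$, all edges with that average strength are found from $O(d^m\log p)$ observations, without false edges. At any fixed level below $u_m$, telling a constant edge from an absent one requires $e^{\Omega(d)}$ observations. Our estimators do not locate the change points. The lower bounds rest on an exact identity between mixtures of sums of Wishart matrices.

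## 1. Introduction

The zero pattern of a precision matrix defines the partial correlation network of a random vector. In long financial or neural recordings this matrix changes over time, and two strategies are standard. If it changes smoothly, one inverts a locally averaged covariance matrix [11, 17]. If it changes abruptly, one first divides the series into segments [7].

Xu, Chen and Wu [16] combined the two strategies for heavy-tailed, dependent series. They allow a fixed number of well-separated breaks, remove them, and recover all edges above a threshold on each segment. They also ask how much can be learned about weaker edges.

These methods need segments long enough to support an estimate of their own. Methods that pool segments with a common graph [3, 6] take the segments as given. The closest result to ours is that of Tran, Abramenko and Jung [14], who pool arbitrarily many Gaussian blocks. Their blocks are known, and each is longer than three times the degree. Basu and Subba Rao [2] study a different graph, defined from the whole nonstationary process.

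In this paper we determine which edges can be recovered when breaks are frequent. The main results are as follows.

1. Breaks that are $m$ steps apart impose an error floor that decreases geometrically in $m$. For growing degree and long series we find the minimax risk with its exact constant (Theorem 4.2).
2. For fixed $m$, the sample size needed for support recovery jumps from polynomial to exponential in the degree at an explicit edge strength (Theorem 4.3). Up to normalization, this strength is the classical error bound for $m$ steps of the conjugate gradient method.
3. Under mild growth conditions, which include $d\to\infty$, the averaged network can be estimated consistently if and only if $m\to\infty$ and $m\ge d\,n^{-o(1)}$ (Corollary 4.5). Segments may therefore be much shorter than the degree.

Several ingredients come from earlier work.

- Kong and Valiant [8, 9] used unbiased estimates of covariance powers, polynomial approximation and moment matching for a single undersampled population. Theorem 4.4 has the same mechanism.
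- Lower bounds through the duality between polynomial approximation and moment matching appear in [10, 5]. An error floor caused by having few observations per parameter is known for binomial populations [13].
- Linearity in the lag of the bias caused by jumps was used in scalar regression in [12].
- Searching over pairs of candidate neighborhoods follows [4].

To our knowledge, the Wishart identity of Lemma 6.3, the lower bounds derived from it, and the exact thresholds are new.

Our model is narrower than that of [16] in some respects. We assume serial independence, spectral bounds and a degree bound. The lower bounds automatically extend to larger models, but the upper bounds do not. The procedures take $a,b,m,d$ as inputs, and their neighborhood search has cost $p^{O(d)}$. No search is needed when sparsity is not assumed.

**Notation.** We write $|A|_\infty$, $\|A\|$ and $\|A\|_F$ for the entrywise maximum, spectral and Frobenius norms, and $A_U$ for a principal submatrix. For a signed measure $\sigma$, $\|\sigma\|_{\rm TV}$ is the total mass of $|\sigma|$. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the model constants $a,b,\nu$.

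Section 2 gives the model, Section 3 the method and Section 4 the results. Section 5 contains a numerical illustration, and Section 6 the proofs.

## 2. Time series model

Let $X_1,\dots,X_n\in\mathbb R^p$ have mean zero, covariance matrices $\Sigma_t$ and precision matrices $\Omega_t=(\omega_{jk}(t))$. Fix $0<a<b$ and $\nu\ge3$. The parameters $1\le m\le n$, $1\le d<p$ and $\delta\ge0$ may depend on $n$.

**Assumption 2.1 (Spectrum and sparsity).** Each $\Sigma_t$ has spectrum in $[a,b]$. The graph with edge set
$$\mathcal E=\{\{j,k\}:j\ne k,\ \omega_{jk}(t)\ne0\text{ for some }t\}$$
has maximum degree at most $d$.

**Assumption 2.2 (Breaks and drift).** There is an unknown set $\mathcal T\subset\{1,\dots,n-1\}$ whose elements are at least $m$ apart, such that $\|(\Sigma_{t+1}-\Sigma_t)_U\|\le\delta$ whenever $t\notin\mathcal T$ and $|U|\le2d+2$.

**Assumption 2.3 (Independence and moments).** The $X_t$ are independent, and $\mathbb E(v^\top X_t)^4\le\nu(v^\top\Sigma_tv)^2$ for all $v$ and $t$.

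The choice $d=p-1$ imposes no sparsity. The jumps need not have a minimum size. Covariance entries that are piecewise Lipschitz in $t/n$, as in [16], give $\delta=O(d/n)$.

Let $\mathcal P$ be the set of laws satisfying the three assumptions. Our target is
$$\bar\Omega=(\bar\omega_{jk})=\frac1n\sum_{t=1}^n\Omega_t .$$
Unlike the inverse of the averaged covariance matrix, $\bar\Omega$ vanishes at every pair that is never connected. The sample may be a window of a longer series. For an edge that is stable on the window, $\bar\omega_{jk}$ is its current weight, whatever the other edges do.

Call $\mathcal E^*(u)=\{\{j,k\}:j\ne k,\ |\bar\omega_{jk}|\ge u\}$ the set of significant edges at level $u>0$. Following the support criterion of [16], define
$$
\mathcal R=\inf_{\hat\Omega}\sup_{\mathcal P}\mathbb E|\hat\Omega-\bar\Omega|_\infty,\qquad
\mathcal F(u)=\inf_{\hat{\mathcal E}}\sup_{\mathcal P}\Big[1-\mathbb P\{\mathcal E^*(u)\subseteq\hat{\mathcal E}\subseteq\mathcal E\}\Big].
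$$
Finally, put
$$
q=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad
\rho_r=\frac{b-a}{2ab}\,q^r,\qquad
u_m=\frac{2\rho_m}{1+q^{2m}}=\frac{\rho_0}{T_m\big(\frac{b+a}{b-a}\big)},
$$
where $T_m$ is the Chebyshev polynomial of degree $m$.

## 3. Method: lag extrapolation and support recovery

Choose a degree $r\ge1$ and a bandwidth $\ell\ge1$, both integers, with
$$(r+1)\ell\le\min(m+1,\ n/2).\tag{1}$$
Let $L=\log\{p\binom{p-1}{d}\}$. Then $L\le(d+1)\log p$, and $L=\log p$ when $d=p-1$.

**Step 1: averaged powers.** For a set $U$ of nodes and $1\le h\le r$, we estimate $M_h(U)=n^{-1}\sum_t(\Sigma_{t,U})^h$. Define
$$
\hat\Sigma_t=\frac1\ell\sum_{i=0}^{\ell-1}X_{t+i,U}X_{t+i,U}^\top,\qquad
Y_t^{h,g}=\prod_{\substack{0\le i\le h\\ i\ne g}}\hat\Sigma_{t+i\ell},\qquad
Y_t^h=hY_t^{h,h}-\sum_{g=1}^{h-1}Y_t^{h,g},
$$
with factors multiplied in time order. Products that straddle a break are biased. After summation over $t$, that bias is linear in the gaps between the factors, and the combination $Y_t^h$ cancels it.

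Let $v=1+d^{r-1}/\ell^r$, and clip each entry of $Y_t^h$ to $[-\lambda,\lambda]$, where $\lambda=\{nv/(\ell L)\}^{1/2}$. Let $\hat M_h(U)$ be the average of the clipped matrices over $1\le t\le n'=n-(r+1)\ell+1$. For a polynomial $Q(x)=\sum_{h\le r}c_hx^h$, write
$$\hat Q(U)=c_0I+\sum_{h=1}^r c_h\hat M_h(U).$$

**Step 2: polynomials.** Parametrize $[a,b]$ by $x=\frac{a+b}2-\frac{b-a}2\cos\phi$, $0\le\phi\le\pi$. Put
$$\zeta=e^{\mathrm i\phi},\qquad B=\frac{\zeta-q}{1-q\zeta},\qquad \epsilon=q^r .$$
For $|s|<1$ define
$$
Q_s(x)=\operatorname{Re}\big[(1-\epsilon\zeta^r)B+2s\epsilon\zeta^r-s^2\epsilon(\zeta^r-\epsilon)/B\big].\tag{2}
$$
Both denominators cancel, so the bracket is a polynomial in $\zeta$ with real coefficients and degree at most $r$. Hence $Q_s$ is a polynomial in $x$ of degree at most $r$. Set $P=\frac{a+b}{2ab}+\rho_0Q_0$.

**Step 3: neighborhoods.** Given $j,k$, let $S,T$ range over the $d$-element subsets of $\{1,\dots,p\}\setminus\{j\}$, and write $U=\{j,k\}\cup S\cup T$. The precision matrix estimator is
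$$\hat\omega_{jk}=\min_S\max_T\hat P(U)_{jk}.\tag{3}$$

For support recovery at a level $u>u_m$, take $r=m$ and $\ell=1$. For $j<k$ and $\varsigma=\pm1$, let $e_\pm=(e_j\pm\varsigma e_k)/\sqrt2$ and
$$
\hat Z_{jk}^{\varsigma}=\min_S\max_T\tfrac12\big\{e_+^\top\hat Q_\epsilon(U)e_+-e_-^\top\hat Q_{-\epsilon}(U)e_-\big\}.
$$
The estimated edge set is
$$
\hat{\mathcal E}=\Big\{\{j,k\}:\ \max_{\varsigma}\hat Z_{jk}^\varsigma>\epsilon(1+\epsilon^2)+\frac{u-u_m}{2\rho_0}\Big\}.\tag{4}
$$

## 4. Theoretical results

We begin with a finite-sample bound. Let
$$
\varepsilon_n=\left[\frac{\{\ell+(d/\ell)^{r-1}\}L}{n}\right]^{1/2}+\ell\delta .
$$

**Proposition 4.1 (Estimation without segmentation).** Under Assumptions 2.1–2.3 and (1), the estimator (3) satisfies
$$\mathbb E|\hat\Omega-\bar\Omega|_\infty\le\rho_r+C^r\varepsilon_n .$$

Condition (1) allows degrees up to $r=m$. The resulting bias $\rho_m$ cannot be avoided by any method.

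**Theorem 4.2 (Exact minimax risk).** There is $C_0=C_0(a,b,\nu)$ such that, if
$$m^3=o(d)\qquad\text{and}\qquad C_0^m\Big\{\big(d^m\log p/n\big)^{1/2}+\delta\Big\}\to0,$$
then
$$\mathcal R=(1+o(1))\,\frac{b-a}{2ab}\left(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\right)^m .$$

Here $m$ may be fixed or may grow, and there is no upper restriction on $n$. All our lower bounds use Gaussian data, no drift and known change points. Thus, in this regime, heavy tails and unknown break locations do not affect even the leading constant.

The lower bound in Theorem 4.2 uses an edge whose weight varies over time. One might hope that a constant edge is easier to find. The next theorem shows that a barrier remains until the sample size is exponential in $d$.

**Theorem 4.3 (Sharp threshold for support recovery).**

(i) If $u>u_m$ and $n\ge2(m+1)$, the estimator (4) gives
$$\mathcal F(u)\le\frac{C^m}{u-u_m}\Big\{\big(d^m\log p/n\big)^{1/2}+\delta\Big\}.$$

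(ii) If $0<u<u_m$, there are $c,C>0$, depending only on $a,b,m,u$, such that every test in $\mathcal P$ of
$$\omega_{12}(t)=0\ \text{ for all }t\qquad\text{against}\qquad\omega_{12}(t)=u\ \text{ for all }t$$
has worst-case error probability at least $\frac12-Cne^{-cd}$. In particular, $\mathcal F(u)\ge\frac12-Cne^{-cd}$.

For shorter series the risk is larger. Without sparsity it descends to its floor in discrete steps.

**Theorem 4.4 (Shorter series).** Fix $r\ge1$.

(i) If $n=o\{(d/m)^r\}$, then $\liminf\mathcal R\ge\rho_r$.

(ii) Let $d=p-1$, $\delta=0$ and $m\ge r$. If
$$\{m+(p/m)^{r-1}\}\log p=o(n)\qquad\text{and}\qquad n=o\{(p/m)^r\},$$
then $\mathcal R\to\rho_r$.

Together, these bounds determine how far apart the breaks must be.

**Corollary 4.5 (Consistency).** Suppose that $d\to\infty$, $d\le n^{1/3}$, $\log p=n^{o(1)}$ and $d\delta\to0$. Then $\mathcal R\to0$ if and only if
$$m\to\infty\qquad\text{and}\qquad\limsup\frac{\log(d/m)}{\log n}\le0 .$$

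## 5. A numerical illustration

The table evaluates the two limits for $a=1$ and $b=100$. The largest possible edge weight is then $\rho_0=0.495$. The entries come from the formulas, not from simulation.

| $m$ | 1 | 5 | 10 | 20 | 40 |
|---|---|---|---|---|---|
| $\rho_m$ | 0.405 | 0.181 | 0.0665 | 0.00895 | 0.000162 |
| $u_m$ | 0.485 | 0.320 | 0.131 | 0.0179 | 0.000323 |

The obstruction is already visible for $m=1$ in dimension four. At each time, rotate a diagonal covariance matrix uniformly at random and draw one Gaussian vector. In the first model the eigenvalues are $(1,1,3,3)$. In the second they are $(1,1,2,2)$ or $(2,2,3,3)$ with equal probability. By Lemma 6.3 the two series have exactly the same law. Yet their averaged precision matrices tend to $\frac23I$ and $\frac7{12}I$, respectively.

## 6. Proof of main results

### 6.1. Preliminary lemmas

Let $y(x)=\rho_0^{-1}\{1/x-(a+b)/(2ab)\}$. Say that two probability measures are *$r$-matched* if their moments of orders up to $r$ agree.

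The first lemma uses the classical Chebyshev–Markov rational functions. Its case $s=0$ is Chebyshev's best approximation of $1/x$ (see [1]).

**Lemma 6.1.** Let $\epsilon=q^r$ and $|s|<1$. On $[a,b]$,
$$(1+s\epsilon)^2y-\epsilon(1+s^2)\ \le\ Q_s\ \le\ (1-s\epsilon)^2y+\epsilon(1+s^2).\tag{5}$$
Moreover, there are $r$-matched probability measures $\mu_s^\pm$, supported on a total of $r+2$ points of $[a,b]$, with
$$\int y\,d\mu_s^\pm=\frac{s\pm\epsilon}{1\pm s\epsilon}.\tag{6}$$

*Proof.* We have $|B|=1$ and $x=\frac14(\sqrt a+\sqrt b)^2|1-q\zeta|^2$. Hence
$$\operatorname{Re}B=\frac{(1+q^2)\cos\phi-2q}{|1-q\zeta|^2}$$
is affine in $1/x$. It equals $1$ at $a$ and $-1$ at $b$, so $\operatorname{Re}B=y$.

Since $B-2s+s^2\bar B=|1-sB|^2(B-s)/(1-sB)$, definition (2) becomes
$$Q_s=(1+s^2\epsilon^2)y-\epsilon(1+s^2-2sy)\cos\psi,\qquad e^{\mathrm i\psi}=\zeta^r\frac{B-s}{1-sB}.$$
This proves (5).

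As $\phi$ goes from $0$ to $\pi$, the angle $\psi$ increases continuously from $0$ to $(r+1)\pi$. So the two bounds in (5) are attained alternately at points $x_0<\dots<x_{r+1}$. The divided-difference weights $\prod_{l\ne i}(x_i-x_l)^{-1}$ alternate in sign and annihilate polynomials of degree at most $r$. Normalizing the weights of each sign gives $r$-matched measures: $\mu_s^+$ on the points where the lower bound is attained, and $\mu_s^-$ on the others.

Put $y^\pm=\int y\,d\mu_s^\pm$. Integrating (5) with any parameter $s'\in(-1,1)$ gives
$$(1+s'\epsilon)^2y^+-(1-s'\epsilon)^2y^-\le2\epsilon(1+s'^2),$$
with equality at $s'=s$. The derivatives of the two sides therefore also agree at $s$. These two equations give
$$(1+s\epsilon)y^++(1-s\epsilon)y^-=2s,\qquad(1+s\epsilon)y^+-(1-s\epsilon)y^-=2\epsilon,$$
and (6) follows. ∎

**Lemma 6.2.** Let $\Delta$ be the largest absolute entry of $\{\hat M_h(U)-M_h(U)\}_{\{j,k\}}$, over $h\le r$ and all $j,k,S,T$ in Step 3. Under the conditions of Proposition 4.1, $\mathbb E\Delta\le C^r\varepsilon_n$.

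*Proof.* Restrict all matrices to $U$, and let $w=(r+1)\ell-1\le m$.

*Bias.* Fix offsets $0\le o_1<\dots<o_h\le w$. At most one change point lies in $[t+o_1,t+o_h)$.

- If there is none, then $\Sigma_{t+o_1}\cdots\Sigma_{t+o_h}-\Sigma_{t+o_1}^h$ has norm at most $C^r\ell\delta$.
- If $\tau\in\mathcal T$ lies in $[t+o_l,t+o_{l+1})$, the same difference is within $C^r\ell\delta$ of $\Sigma_\tau^l\Sigma_{\tau+1}^{h-l}-\Sigma_\tau^h$.

For given $\tau$ and $l$, the second case occurs for exactly $o_{l+1}-o_l$ values of $t\le n'$, except for at most two change points near the ends of the sample. Consequently
$$
\sum_{t=1}^{n'}\Sigma_{t+o_1}\cdots\Sigma_{t+o_h}
=nM_h+\sum_{l=1}^{h-1}(o_{l+1}-o_l)\sum_{\tau\in\mathcal T}\big(\Sigma_\tau^l\Sigma_{\tau+1}^{h-l}-\Sigma_\tau^h\big)+O\{C^r(\ell+n\ell\delta)\}.
$$

By independence, $\sum_t\mathbb EY_t^{h,g}$ is an average of such sums. Its $l$th gap has mean $2\ell$ if $l=g$, and mean $\ell$ otherwise. In $Y_t^h$ the coefficients sum to one, while each gap receives total weight $h\ell-(h-1)\ell-\ell=0$. Hence
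$$\Big\|\frac1{n'}\sum_t\mathbb EY_t^h-M_h\Big\|\le C^r(\ell/n+\ell\delta).$$

*Second moment.* For $A\succeq0$, Assumption 2.3 and the Cauchy–Schwarz inequality give
$$\mathbb E(\hat\Sigma_tA\hat\Sigma_t)\preceq(\mathbb E\hat\Sigma_t)A(\mathbb E\hat\Sigma_t)+\ell^{-1}\nu b^2\operatorname{tr}(A)\,I .$$
The right side has trace at most $b^2(1+\nu|U|/\ell)\operatorname{tr}A$ and norm at most $b^2\|A\|+\nu b^2\operatorname{tr}(A)/\ell$. Start from a coordinate projection and iterate over the $h$ independent factors. Each entry of $Y_t^{h,g}$ then has second moment at most
$$b^{2h}\{1+h\nu\ell^{-1}(1+\nu|U|/\ell)^{h-1}\}\le C^rv .$$
The same holds for $Y_t^h$. Clipping therefore changes each mean by at most $C^rv/\lambda$.

*Deviation.* Let $\xi_t$ be a centered clipped entry. These variables are independent within each residue class modulo $w+1$. Take $\kappa=\{2\lambda(w+1)\}^{-1}$. Hölder's inequality and the bound $e^z\le1+z+z^2$ for $|z|\le1$ give
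$$\log\mathbb E\exp\Big(\pm\kappa\sum_t\xi_t\Big)\le C^r(w+1)n'v\kappa^2 .$$
At most $4re^{2L}$ entries are involved. The expected maximum of $|\sum_t\xi_t|/n'$ is thus at most $C^r(\lambda\ell L/n+v/\lambda)$. By the choice of $\lambda$, all the error terms are at most $C^r\varepsilon_n$. ∎

We turn to the lower bounds. An *atom of size* $x\ge0$ is the random matrix $xZZ^\top$, where $Z$ is an $m\times2$ standard Gaussian matrix. For a finite multiset $N$ of sizes, let $\mathcal W_N$ be the law of the sum of the corresponding independent atoms. Write $N-x$ for $N$ with one copy of $x$ deleted.

**Lemma 6.3 (Deletion identity).** Let $\mu,\mu'$ be $m$-matched, and suppose that every point of their supports occurs in $N$. Then
$$\int\mathcal W_{N-x}\,\mu(dx)=\int\mathcal W_{N-x}\,\mu'(dx).$$

*Proof.* For $\Lambda\succeq0$, an atom has Laplace transform $\mathbb Ee^{-\operatorname{tr}(\Lambda xZZ^\top)/2}=\det(I+x\Lambda)^{-1}$. Deleting it multiplies the transform of $\mathcal W_N$ by $\det(I+x\Lambda)$, which is a polynomial in $x$ of degree at most $m$. ∎

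A *block prior* $\pi$ is a law on covariance matrices $A$ of a fixed order at most $(d+1)/2$, with spectrum in $[a,b]$. Let $P_\pi$ be the law of $m$ vectors that are independent $N(0,A)$ given $A\sim\pi$. Write $\omega(A)=(A^{-1})_{11}$. Priors that we compare always have the same order.

We use one invariance fact throughout. Suppose that a prior rotates a fixed set of coordinates by an independent Haar orthogonal matrix. Then the law of the data is obtained by a fixed Markov kernel from the joint law of the other coordinates and the $m\times m$ Gram matrix of the rotated ones. This holds because two matrices with the same row Gram matrix differ by a right orthogonal factor.

**Lemma 6.4 (Identical laws).** If $m^3=o(d)$, there are block priors $\pi_0,\pi_1$ with $P_{\pi_0}=P_{\pi_1}$ and
$$\mathbb E_{\pi_1}\omega(A)-\mathbb E_{\pi_0}\omega(A)\ge(2-o(1))\rho_m .$$

*Proof.* Let $D=\lfloor(d+1)/4\rfloor$. To a multiset $N$ of $D$ sizes in $[a,b]$, associate a Haar-rotated matrix $A$ of order $2D$ that has each size as a double eigenvalue. The Gram matrix of the data has law $\mathcal W_N$, and
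$$\mathbb E\,\omega(A)=f(N):=D^{-1}\sum_{x\in N}1/x .$$

Take $\mu^\pm=\mu_0^\pm$ from Lemma 6.1 with $r=m$. Then $\int x^{-1}d(\mu^+-\mu^-)=2\rho_m$. Let $K$ be the largest integer with $K+(m+2)(K^{2/3}+2)\le D$, so that $K/D\to1$. Choose a multiset $N_*$ of $D+K$ support points, in which each support point $x$ occurs at least $K(\mu^++\mu^-)(\{x\})+K^{2/3}+1$ times.

For $0\le i<K$, obtain $N_i$ from $N_*$ by deleting $i$ independent draws from $\mu^+$ and $K-1-i$ independent draws from $\mu^-$. Negative counts are allowed for the moment. Let $\mathcal A_i$ be the event that all $m+2$ counts remain at least one. By Hoeffding's inequality,
$$\mathbb P(\mathcal A_i^c)\le\eta:=(m+2)e^{-2K^{1/3}} .$$

Writing $[N]$ for the point mass at $N$, define a signed measure on multisets of $D$ sizes by
$$\sigma=\sum_{i=0}^{K-1}\mathbb E\Big[\mathbf 1_{\mathcal A_i}\int[N_i-x]\,(\mu^--\mu^+)(dx)\Big].$$
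It has total mass zero, and $\int\mathcal W_N\,\sigma(dN)=0$ by Lemma 6.3. Also,
$$\int f\,d\sigma=\frac{2\rho_m}{D}\sum_i\mathbb P(\mathcal A_i)\ge\frac{2\rho_mK(1-\eta)}D .$$
Without the indicators, the sum defining $\sigma$ telescopes to a difference of two probability measures. Thus $\|\sigma\|_{\rm TV}\le2+2K\eta=2+o(1)$. The normalized positive and negative parts of $\sigma$ give $\pi_1$ and $\pi_0$. ∎

The next two lemmas keep $\omega(A)$ exactly fixed. They use the following regression representation.

For a finitely supported probability measure $\mu$ on $[a,b]$, choose a symmetric matrix $A$ whose spectrum is the support of $\mu$ and whose spectral measure at $e_1$ is $\mu$. After rotating the other coordinates, $A$ is the covariance matrix $A(v)$ of
$$\Big(\sum_{i=0}^J\sqrt{v_i}\,z_i,\ \sqrt{\gamma_1}z_1,\dots,\sqrt{\gamma_J}z_J\Big),\tag{7}$$
where the $z_i$ are independent standard normals. From here on, $v=(v_0,\dots,v_J)$ denotes this vector of weights. The $\gamma_i$ lie in the convex hull of the support of $\mu$. Moreover $0\le v_i\le b$, $v_0\ge a$, and $1/v_0=\omega(A)=\int x^{-1}d\mu$.

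Put $\gamma_0=0$. The Schur complement formula for $I+sA$ gives
$$\Big\{\int\frac{\mu(dx)}{1+sx}\Big\}^{-1}=1+s\sum_{i=0}^J\frac{v_i}{1+s\gamma_i}.$$
Now let $\mu^{(0)},\mu^{(1)}$ be $r$-matched. By adding coordinates of weight zero, represent them by vectors $v^{(0)},v^{(1)}$ on a common list of $\gamma_i$. Put $c_i=v_i^{(1)}-v_i^{(0)}$. Expanding the last display at $s=0$ shows that
$$\sum_{i=0}^Jc_i\,g(\gamma_i)=0\quad\text{for every polynomial }g\text{ of degree at most }r-1.\tag{8}$$
Write $v(\theta)=(1-\theta)v^{(0)}+\theta v^{(1)}$.

The priors below Haar-rotate all coordinates except the first. It is therefore enough to compare the laws of $(\mathbf x,G)$, where $\mathbf x\in\mathbb R^m$ holds the observations of the first coordinate and $G$ is the Gram matrix of the rest. Such a law is determined by its *transform* $\mathbb E\exp\{\mathrm i\xi^\top\mathbf x-\operatorname{tr}(\Lambda G)/2\}$, $\Lambda\succeq0$.

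**Lemma 6.5 (Exponentially close laws).** Let $\mu^{(0)},\mu^{(1)}$ be $m$-matched and finitely supported in $(a,b)$. For all large $d$ there are block priors $\pi_0,\pi_1$ such that $\omega(A)=\int x^{-1}d\mu^{(j)}$ almost surely under $\pi_j$, and
$$\|P_{\pi_0}-P_{\pi_1}\|_{\rm TV}\le Ce^{-cd}.$$
The constants may depend on $m$ and on the two measures.

*Proof.* Let $K$ be a large integer and $\eta>0$ a small constant.

*Step 1: a differential identity.* For $i\ge1$, a *plain* atom of type $i$ adds $\gamma_iZZ^\top$ to $G$. A *loaded* atom also adds $Z\beta$ to $\mathbf x$. Here $\beta\sim N(0,I_2/(2K))$ is a regression coefficient, drawn independently for each atom and shared by the $m$ observations. Put
$$D_i=\det(I+\gamma_i\Lambda),\qquad g_i=\tfrac12\xi^\top\operatorname{adj}(I+\gamma_i\Lambda)\,\xi .$$
A plain atom has transform $D_i^{-1}$. Since $|\beta|^2$ is exponential with mean $1/K$, a loaded atom has transform
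$$D_i^{-1}\,\mathbb Ee^{-|\beta|^2g_i/D_i}=(D_i+g_i/K)^{-1}.$$

Let $\mathsf P(v_0;N,N')$ be the law generated by $N_i$ loaded and $N_i'$ plain atoms of each type $i$, with independent $N(0,v_0I_m)$ noise added to $\mathbf x$. Its transform is
$$e^{-v_0g_0}\prod_{i=1}^J(D_i+g_i/K)^{-N_i}D_i^{-N_i'} .$$
The adjugate has degree at most $m-1$ in $\gamma_i$, so (8) gives $\sum_{i\ge0}c_ig_i=0$. Hence, whenever all counts are at least one,
$$c_0\,\partial_{v_0}\mathsf P(v_0;N,N')-K\sum_{i=1}^Jc_i\big\{\mathsf P(v_0;N-e_i,N')-\mathsf P(v_0;N,N'-e_i)\big\}=0.\tag{9}$$

*Step 2: interpolation.* Let $\bar N=\lceil K(b+\eta)\rceil$, and draw independent counts
$$N_i=\bar N-\operatorname{Poisson}\{K(b-v_i(\theta))\},\qquad N_i'=\bar N-\operatorname{Poisson}\{Kv_i(\theta)\}.$$
Set $\mathsf P=0$ if a count is negative, and let $F_\theta=\mathbb E\,\mathsf P(v_0(\theta);N,N')$.

For a Poisson variable $Y$, the derivative of $\mathbb Ef(Y)$ with respect to its mean is $\mathbb E\{f(Y+1)-f(Y)\}$. Therefore $\partial_\theta F_\theta$ is the expectation of the left side of (9). That expression always has total variation at most $CK$, because $\|\partial_{v_0}\mathsf P\|_{\rm TV}\le m/a$. It vanishes unless some Poisson variable reaches $\bar N$. All the Poisson means are at most $Kb$, so this has probability at most $Ce^{-cK}$. Integrating over $\theta$ gives
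$$\|F_1-F_0\|_{\rm TV}\le Ce^{-cK}.$$

*Step 3: the spectrum.* Take $\theta=j\in\{0,1\}$, and let $V_i$ be the sum of $|\beta|^2$ over the loaded atoms of type $i$. By Chernoff bounds, with probability at least $1-Ce^{-cK}$, all counts are positive and $|V_i-v_i^{(j)}|\le2\eta$ for all $i\ge1$. Condition the parameters on this event.

The resulting covariance matrix is orthogonally equivalent, with the first coordinate fixed, to the direct sum of $A(v_0^{(j)},V_1,\dots,V_J)$ and a diagonal matrix with entries among $\gamma_1,\dots,\gamma_J$. The spectrum of $A(v^{(j)})$ lies in the open interval $(a,b)$. By continuity, the new spectrum lies in $[a,b]$ when $\eta$ is small. Its first precision entry is exactly $1/v_0^{(j)}$.

*Step 4: the dimension.* The number of atoms is $2J\bar N-z$, where $z\in[0,2J\bar N]$ is random. We add plain atoms to make the total deterministic.

Fix $m+1$ distinct points in $[a,b]$. Divided differences on these points and $0$ give $m$-matched measures $\alpha,\alpha'$ with disjoint supports and $\alpha_0:=\alpha(\{0\})>0$. Let $R=\lceil4J\bar N/\alpha_0\rceil$. Start with $R$ copies of each of the $m+1$ points and $z$ copies of $0$. Make $R$ successive deletions, drawing the deleted size from $\alpha$ while a zero remains, and from $\alpha'$ afterwards.

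We claim that the sum of the remaining atoms has the same law as if all deletions had used $\alpha'$. Consider the rule that follows this procedure for $i$ steps and uses independent $\alpha'$ draws thereafter. To compare rules $i$ and $i+1$, condition on every deletion except the $(i+1)$th. Each positive size is still present, and zero is present whenever $\alpha$ is used. Lemma 6.3 shows that the two rules give the same law, which proves the claim.

Atoms of size zero contribute nothing, so this common law $\mathcal W^*$ does not depend on $z$. Exactly $mR+z$ atoms remain. A zero is among them with probability at most
$$\mathbb P\{\operatorname{Bin}(R,\alpha_0)<2J\bar N\}\le e^{-cK}.$$
In that event, replace the remaining zeros by $a$.

Append these atoms to those of Step 3. The covariance matrix now has the fixed order $1+2(2J\bar N+mR)\le CK$. Under the $j$th construction, the law of $(\mathbf x,G)$ is within $Ce^{-cK}$ of $F_j*\mathcal W^*$, where the convolution acts on $G$. Convolution does not increase total variation. Taking $K$ to be a small multiple of $d$ completes the proof. ∎

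**Lemma 6.6 (Polynomially close laws).** Fix $r$-matched, finitely supported measures $\mu^{(0)},\mu^{(1)}$ on $[a,b]$. If $m/d$ is sufficiently small, there are block priors with $\omega(A)=\int x^{-1}d\mu^{(j)}$ almost surely under $\pi_j$, whose Hellinger distance satisfies
$$H^2(P_{\pi_0},P_{\pi_1})\le Cm(m/d)^r .$$
The constants may depend on $r$ and on the two measures.

*Proof.* Append to (7) a further $r$ groups of $N\asymp d$ independent $N(0,a)$ coordinates. Along the path $v=v(\theta)$,
$$\mathbf x=\sum_{i\ge0}\sqrt{v_i}\,z_i,\qquad G=\sum_{i\ge1}\gamma_iz_iz_i^\top+a\sum_{l=1}^rW_l,$$
where the $z_i\sim N(0,I_m)$ and $W_l\sim\operatorname{Wishart}_m(N,I)$ are independent. By (8), the transform $\Phi_\theta$ satisfies
$$
\partial_\theta\log\Phi_\theta=-\frac12\sum_{i\ge0}c_i\,\xi^\top(I+\gamma_i\Lambda)^{-1}\xi
=-\frac12\sum_{i\ge1}c_i(-\gamma_i)^r\,\xi^\top\Lambda^r(I+\gamma_i\Lambda)^{-1}\xi .
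$$

For $N>m+3$, the inverse Wishart moments are [15]
$$\mathbb EW_l^{-1}=\frac{I}{N-m-1},\qquad\mathbb EW_l^{-2}=\frac{(N-1)I}{(N-m)(N-m-1)(N-m-3)}.$$
Thus $H_l=a^{-1}\{(N-m-1)W_l^{-1}-I\}$ satisfies $\mathbb EH_l^2=\chi I$ with $\chi\le Cm/N$.

The weight $e^{\mathrm i\xi^\top\mathbf x-\operatorname{tr}(\Lambda G)/2}/\Phi_\theta$ factorizes over the independent variables. Under this weight, $z_i$ has mean $\mathrm i\sqrt{v_i}(I+\gamma_i\Lambda)^{-1}\xi$. The matrix $W_l$ is Wishart with scale $(I+a\Lambda)^{-1}$, so $H_l$ has mean $\Lambda$. Consequently, for $0<\theta<1$,
$$\Psi=\frac12\sum_{i\ge1:\,c_i\ne0}\frac{c_i(-\gamma_i)^r}{\sqrt{v_0v_i}}\;z_0^\top H_1\cdots H_rz_i$$
has weighted mean $\partial_\theta\log\Phi_\theta$.

The law of $(\mathbf x,G)$ is differentiable in quadratic mean, since it is a fixed randomization of a smooth nonsingular Gaussian family. By uniqueness of transforms, its score is $\mathbb E(\Psi\mid\mathbf x,G)$. We have $v_0\ge a$ and $v_i(\theta)\ge|c_i|\min(\theta,1-\theta)$. The Fisher information therefore obeys
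$$\mathcal I(\theta)\le\mathbb E\Psi^2\le\frac{C\,\mathbb E\|H_1\cdots H_r\|_F^2}{\min(\theta,1-\theta)}=\frac{Cm\chi^r}{\min(\theta,1-\theta)}.$$
The Hellinger distance between the endpoints is at most $\frac12\int_0^1\mathcal I(\theta)^{1/2}d\theta$, which gives the result. ∎

### 6.2. Proof of main results

*Proof of Proposition 4.1.* Call $U$ *complete* if it contains $j$ and all its neighbors in $\mathcal E$. For such a set, the Schur complement formula gives $(\Sigma_{t,U}^{-1})_{jk}=\omega_{jk}(t)$ for all $t$ and all $k\in U$.

The spectrum of $\Sigma_{t,U}$ lies in $[a,b]$, where $|P(x)-1/x|\le\rho_r$ by (5). The polynomials $P$ and $Q_s$ are bounded by $C$ on $[a,b]$. Expanding them in Chebyshev polynomials shows that their coefficients are bounded by $C^r$. Hence, for complete $U$,
$$|\hat P(U)_{jk}-\bar\omega_{jk}|\le\rho_r+C^r\Delta .$$
Let $S_*$ be a $d$-element set containing the neighbors of $j$. Taking $S=S_*$ bounds (3) from above, and taking $T=S_*$ for every $S$ bounds it from below. Thus $|\hat\Omega-\bar\Omega|_\infty\le\rho_r+C^r\Delta$, and Lemma 6.2 applies. ∎

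All the lower bounds use the following embedding. Draw $A$ and $A'$ independently from two block priors. Given these, let $\xi\sim N(0,A)$ and $\xi'\sim N(0,A')$ be independent. Take $(\xi_1+\xi_1')/\sqrt2$ and $(\xi_1-\xi_1')/\sqrt2$ as the first two coordinates of an observation. Keep the other coordinates of $\xi$ and $\xi'$, and pad to dimension $p$ with independent $N(0,a)$ variables. Then
$$\omega_{12}=\tfrac12\{\omega(A)-\omega(A')\}.\tag{10}$$
The spectrum lies in $[a,b]$, and all edges lie within a fixed set of at most $d+1$ nodes. Redraw $(A,A')$ independently after every $m$ observations. The resulting law is a mixture of Gaussian members of $\mathcal P$.

*Proof of Theorem 4.2.* For the upper bound, apply Proposition 4.1 with $r=m$ and $\ell=1$. If $C_0$ is large enough, then $C^m\varepsilon_n=o(\rho_m)$.

For the lower bound, embed the pairs $(\pi_1,\pi_0)$ and $(\pi_0,\pi_1)$ from Lemma 6.4. The data have the same law in both cases. By (10), the prior means of $\bar\omega_{12}$ are $\pm\rho$ for some $\rho\ge(1-o(1))\rho_m$. Its prior variance is at most $\rho_0^2m/n$. By the triangle inequality, the average of the two Bayes risks of any estimator is at least
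$$\rho-\rho_0\sqrt{m/n}\ge(1-o(1))\rho_m .\qquad∎$$

*Proof of Theorem 4.3.* (i) Let $e=\epsilon(1+\epsilon^2)$ and $\eta=(u-u_m)/(2\rho_0)$. For complete $U$, put
$$Z=\frac1{2n}\sum_t\big\{e_+^\top Q_\epsilon(\Sigma_{t,U})e_+-e_-^\top Q_{-\epsilon}(\Sigma_{t,U})e_-\big\}.$$
Applying (5) with $s=\pm\epsilon$ gives
$$(1+\epsilon^2)^2\,\frac{\varsigma\bar\omega_{jk}}{\rho_0}-e\ \le\ Z\ \le\ (1-\epsilon^2)^2\,\frac{\varsigma\bar\omega_{jk}}{\rho_0}+e .$$
If $\{j,k\}\notin\mathcal E$, then $Z\le e$ for both signs. If $\varsigma\bar\omega_{jk}\ge u$, then $Z\ge e+2\eta$, because $(1+\epsilon^2)^2u_m/\rho_0=2e$.

The min–max argument of Proposition 4.1 now shows that (4) succeeds whenever $C^m\Delta<\eta$. Markov's inequality and Lemma 6.2 give the claim.

(ii) The threshold $u_m$ is continuous in the endpoints of the spectral interval, and it tends to zero as the interval shrinks to a point. Choose $[a',b']\subset(a,b)$ whose threshold is exactly $u$. Apply Lemma 6.1 on this interval with $r=m$.

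Apply Lemma 6.5 to $(\mu_\epsilon^-,\mu_\epsilon^+)$ for the first block, and to $(\mu_{-\epsilon}^+,\mu_{-\epsilon}^-)$ for the second. By (6) and (10), the first members of the two pairs give $\omega_{12}(t)\equiv0$, and the second members give $\omega_{12}(t)\equiv u$. There are at most $n$ independent segments. The two laws of the data are therefore within $Cne^{-cd}$ in total variation, which proves the testing bound. Small values of $d$ are covered by enlarging $C$.

Any support estimator gives a test, by checking whether it contains $\{1,2\}$. The bound on $\mathcal F(u)$ follows. ∎

*Proof of Theorem 4.4.* (i) The hypothesis implies $m/d\to0$. Apply Lemma 6.6 to the measures $\mu_0^\pm$ of Lemma 6.1, and embed the two priors in both orders. By (10), the two models have $\omega_{12}(t)\equiv\rho_r$ and $\omega_{12}(t)\equiv-\rho_r$. Their squared Hellinger distance is at most
$$C\lceil n/m\rceil\,m\,(m/d)^r\to0 .$$
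The two-point bound gives $\mathcal R\ge(1-o(1))\rho_r$.

(ii) Take $\ell=\lfloor(m+1)/(r+1)\rfloor\asymp m$ in Proposition 4.1. Since $L=\log p$, we have $\varepsilon_n\to0$. Combine this with (i). ∎

*Proof of Corollary 4.5.* Suppose that both conditions hold. For fixed $r$, take $\ell=\min\{d,\lfloor(m+1)/(r+1)\rfloor\}$. Then (1) holds for large $n$, and
$$d/\ell\le n^{o(1)},\qquad \ell L\le n^{2/3+o(1)},\qquad \ell\delta\to0 .$$
Hence $\varepsilon_n\to0$ and $\limsup\mathcal R\le\rho_r$. Since $r$ is arbitrary, $\mathcal R\to0$.

If $m\not\to\infty$, then $m$ is constant along a subsequence. For fixed $m$, the proof of the lower bound in Theorem 4.2 needs only $d,n\to\infty$. It gives $\liminf\mathcal R\ge\rho_m>0$ along that subsequence.

If the second condition fails, then $d/m\ge n^c$ along a subsequence, for some $c>0$. Theorem 4.4(i) with $r>1/c$ gives $\liminf\mathcal R\ge\rho_r>0$ along it. ∎

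## References

[1] N. I. Achieser. *Theory of Approximation*. Ungar, 1956.

[2] S. Basu and S. Subba Rao. Graphical models for nonstationary time series. *Ann. Statist.* 51, 2023.

[3] S. R. Bhowal, D. Paul, G. K. Basak and S. Das. Estimation of multiple precision matrices under shared support with heterogeneous edge strengths. arXiv:2607.23577, 2026.

[4] G. Bresler, E. Mossel and A. Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM J. Comput.* 42, 2013.

[5] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.

[6] P. Danaher, P. Wang and D. M. Witten. The joint graphical lasso for inverse covariance estimation across multiple classes. *J. R. Stat. Soc. B* 76, 2014.

[7] M. Kolar and E. P. Xing. Estimating networks with jumps. *Electron. J. Stat.* 6, 2012.

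[8] W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.* 45, 2017.

[9] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[10] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

[11] J. Lu, M. Kolar and H. Liu. Post-regularization inference for time-varying nonparanormal graphical models. *J. Mach. Learn. Res.* 18, 2018.

[12] H.-G. Müller and U. Stadtmüller. Discontinuous versus smooth regression. *Ann. Statist.* 27, 1999.

[13] K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

[14] N. Tran, O. Abramenko and A. Jung. On the sample complexity of graphical model selection from non-stationary samples. *IEEE Trans. Signal Process.* 68, 2020.

[15] D. von Rosen. Moments for the inverted Wishart distribution. *Scand. J. Statist.* 15, 1988.

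[16] M. Xu, X. Chen and W. B. Wu. Estimation of dynamic networks for high-dimensional nonstationary time series. arXiv:1911.06385, 2019.

[17] S. Zhou, J. Lafferty and L. Wasserman. Time varying undirected graphs. *Mach. Learn.* 80, 2010.
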